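# Minimax Estimation of Monotone Triangular Models when Selection Depends Pairwise on Outcome, Regressor and Instrument

Claude

*Autonomous unpublished manuscript*

We study the effect of a continuous endogenous regressor on a selectively observed outcome. The response probability is a product of unknown functions of four pairs: outcome and regressor, outcome and instrument, regressor and instrument, and the two structural errors. No variable is therefore excluded from selection. The model is triangular, with scalar errors independent of a three-valued instrument. We assume an ordered first stage, common bounded supports with positive densities, and an observable monotonicity condition on the confounding. Every individual dose-response curve is then identified, without completeness. Under Hölder smoothness $s>1$ and quantitative versions of these conditions, an explicit estimator attains the minimax interior sup-norm rate $(\log n/n)^{s/(2s+2)}$. An undersmoothed version gives asymptotically exact bootstrap bands. With an additive error, the minimax rate is $(\log n/n)^{s/(2s+1)}$, as in regression with an exogenous regressor and no missing data. This last result requires either that the regressor-instrument factor be absent or that a differenced monotonicity condition hold.

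*Keywords:* Endogenous selection, triangular model, discrete instrument, maximum principle, minimax rate, bootstrap.

*JEL classification:* C14, C26, C34

## 1. Introduction

A researcher wants to learn how a regressor $Z$ affects an outcome $Y^*$. The regressor is endogenous, and an instrument $X$ is available. The pair $(X,Z)$ is recorded for everyone, but $Y^*$ is recorded only when a response indicator $\Delta$ equals one.

Breunig, Mammen and Simoni [2018] show that one instrument can correct both the endogeneity and the selection. They assume $\Delta\perp\!\!\!\perp X\mid Y^*$, estimate the inverse response probability, and insert it into a nonparametric instrumental regression. Their main finding is that a slowly estimable response probability need not slow down estimation of the structural function. Three costs remain. The instrument must be excluded from selection. Two completeness conditions must hold, which rules out discrete instruments. And the rate in their Theorem 4.1 is that of an ill-posed problem, with an extra bias that depends on the smoothness of the response probability.

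We show that all three costs can be avoided in the triangular model

$$Y^*=\psi(Z,U),\qquad V=F_{Z|X}(Z|X),\qquad (U,V)\perp\!\!\!\perp X, \tag{1.1}$$

where $\psi$ increases in the scalar $U$ and $X$ takes three values. We allow

$$\mathbb P(\Delta=1\mid X,U,V)=\pi(Y^*,Z)\,\omega_X(Z)\,\nu_X(Y^*)\,\rho(U,V), \tag{1.2}$$

with all four factors unknown. The factor $\omega$ alone gives missingness at random (Rubin [1976]). The factor $\pi$ covers selection on the outcome, and $\rho$ covers selection on the unobservables. The factor $\nu$ lets selection on the outcome differ across instrument values. The researcher need not know which factors are present.

We obtain three results.

1. *Identification.* Suppose that the first stage is ordered, that supports are common and bounded with positive densities, and that two observable odds ratios are monotone. Then every curve $z\mapsto\psi(z,u)$ is identified (Theorem 2.1).
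2. *Estimation and inference.* Under smoothness $s>1$ and quantitative versions of these conditions, the minimax interior sup-norm rate for counterfactual outcomes is exactly $(\log n/n)^{s/(2s+2)}$ (Theorem 3.1). The factor $\pi$ need only be measurable and bounded away from zero and infinity. With undersmoothing, a bootstrap band for a given curve is asymptotically exact (Theorem 3.2).
3. *Additive errors.* If $Y^*=\psi(Z)+U$, the minimax rate for $\psi$, up to its level, is $(\log n/n)^{s/(2s+1)}$ (Theorem 4.1). Here we require either $\omega\equiv1$ or a differenced monotonicity condition. This is the optimal rate of Stone [1982] for ordinary regression, so neither endogeneity nor selection slows the rate.

Our assumptions and those of Breunig et al. are not nested. They need only mean independence of the error and place no structure on the first stage. We impose (1.1), and in return allow far more general selection and avoid ill-posed inversion.

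The response probability is never estimated. Under (1.2), selection leaves the three-way log-linear interaction of $(X,Y^*,Z)$ informative about $\psi$. Confounding makes this interaction nonzero, and along a structural curve it satisfies a difference equation. We show that the equation obeys a maximum principle, which gives both uniqueness and stability.

Earlier corrections for nonignorable selection mostly use an exclusion restriction. Heckman [1979] and Das, Newey and Vella [2003] use variables that move selection but not the outcome. Tang, Little and Raghunathan [2003] and D'Haultfœuille [2010] use variables that move the outcome but not selection. In the second approach, Li, Miao and Tchetgen Tchetgen [2023] replace completeness by a representer condition for a mean. Chen, Simchi-Levi and Xiong [2026] and Zuo, Wang and Yang [2026] consider what can be learned when completeness fails. Zuo, Ding and Yang [2024] study missing outcomes with a binary instrument and treatment. The idea that confounding makes the instrument informative about the outcome given the treatment appears there. The invariance of odds ratios under selection is classical (Prentice and Pyke [1979]), and Hirano et al. [2001] restrict interactions in attrition models with refreshment samples.

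Without missing data, $V$ is the control variable of Imbens and Newey [2009]. Torgovitsky [2015] and D'Haultfœuille and Février [2015] identify (1.1) from discrete instruments; see also Ishihara [2021] and Gunsilius [2023]. We borrow their device of iterating the map between first-stage quantiles. Their arguments match conditional distributions of $Y^*$, which are not identified under (1.2). We know of no earlier identification or rate result under (1.2).

Section 2 treats identification, Section 3 estimation and inference, and Section 4 additive errors. The appendix contains the proofs.

## 2. Identification

### 2.1. Setup and Main Assumptions

We observe $(\Delta,Y,Z,X)$, where $Y=\Delta Y^*$ and $X$ takes each of the values $0,1,2$ with positive probability. Write $F_k(z)=\mathbb P(Z\le z\mid X=k)$.

**Assumption 1.** *Model (1.1) holds. (i) $(U,V)$ has a continuous positive density $f$ on $[0,1]^2$. (ii) $\psi$ is continuous on $[0,1]^2$, and each $\psi(z,\cdot)$ is an increasing bijection of $[0,1]$. (iii) Each $F_k$ has a continuous positive density $f_k$ on $[0,1]$, and $F_0<F_1<F_2$ on $(0,1)$.*

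Let $H(\cdot,z)$ be the inverse of $\psi(z,\cdot)$. The target is

$$\Gamma(z'\mid y,z)=\psi\big(z',H(y,z)\big).$$

This is the outcome that a person with $(Y^*,Z)=(y,z)$ would have at $z'$. It does not depend on how $U$ is normalized. Positivity of $f$ up to the boundary is a substantive restriction. It permits truncated normal laws but excludes a Gaussian copula with nonzero correlation.

**Assumption 2.** *Equation (1.2) holds. The factor $\pi$ is measurable and positive, and $\omega_k,\nu_k,\rho$ are continuous and positive.*

A product arises when a response must pass successive hurdles. Let $X$ be the arm of a transfer program, $Z$ total expenditure, and $Y^*$ the budget share of alcohol. Staying in the survey may depend on arm and expenditure. Keeping a diary may depend on share and expenditure. Disclosing the share to program staff may depend on share and arm. Assumption 2 allows all three. It does not in general cover a single probit index in all three variables.

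Define

$$q_k(y,z)=\mathbb P(X=k\mid Y=y,Z=z,\Delta=1),\qquad O_k=\log(q_k/q_{k-1}),$$

and, for $k=1,2$,

$$D_k(y,z)=O_k(y,z)-O_k(0,z)-O_k(y,0)+O_k(0,0). \tag{2.1}$$

By (2.2) below, $q_k$ has a continuous version. It is unique because the respondents have full support.

**Assumption 3.** *For every $z\in(0,1)$, the functions $D_1(\cdot,z)$ and $D_2(\cdot,z)$ are strictly increasing.*

This condition involves only the distribution of the respondents. It holds if $\ell:=\log(f\rho)$ satisfies $\partial_u\partial_v\ell>0$, that is, if the errors are strictly affiliated after weighting by $\rho$. Negative dependence is handled by replacing $Y^*$ with $1-Y^*$.

### 2.2. Identification and Idea of the Estimator

The factor $\pi$ cancels in Bayes' rule, so that

$$q_k(y,z)\ \propto\ \mathbb P(X=k)\,f_k(z)\,\omega_k(z)\,\nu_k(y)\,\exp\ell\big(H(y,z),F_k(z)\big) \tag{2.2}$$

as a function of $k$. Put

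$$m(u,v)=\ell(u,v)-\ell(u,0)-\ell(0,v)+\ell(0,0),\qquad \Theta(u)=m(u,1).$$

The double difference (2.1) removes $f_k$, $\omega_k$ and $\nu_k$. Since $H(0,z)=0$ and $F_k(0)=0$, we obtain

$$D_k(y,z)=m\big(H(y,z),F_k(z)\big)-m\big(H(y,z),F_{k-1}(z)\big). \tag{2.3}$$

Hence the curve $y(z)=\psi(z,u)$ and the function $A=m(u,\cdot)$ solve

$$D_k\big(y(z),z\big)=A\big(F_k(z)\big)-A\big(F_{k-1}(z)\big),\qquad k=1,2,\quad 0<z<1. \tag{2.4}$$

Apart from the unknowns $y(\cdot)$ and $A$, this system contains only identified functions.

**Theorem 2.1.** *Let Assumptions 1–3 hold. A function $y:(0,1)\to[0,1]$ and a continuous function $A$ on $[0,1]$ with $A(0)=0$ solve (2.4) if and only if $y=\psi(\cdot,u)$ and $A=m(u,\cdot)$ for some $u\in[0,1]$. Moreover, $\Theta$ is continuous and strictly increasing. Consequently $\Gamma$ is identified, and so are the curves*

$$\psi_t=\psi\big(\cdot,\Theta^{-1}(t)\big),\qquad 0\le t\le\Theta(1).$$

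The label $t=A(1)$ is an identified index of a person's type. Eliminating $y(z)$ from (2.4) expresses $A(F_1(z))$ as an increasing function of $A(F_0(z))$ and $A(F_2(z))$. Our estimator iterates this relation while holding $A(0)=0$ and $A(1)=t$ fixed.

**Remark 2.1** (Scope). Some confounding is needed. Suppose that $U$ is uniform and independent of $V$, that $H$ is smooth, and that $\omega=\nu=\rho=1$. Then the data depend on $(H,\pi)$ only through the product $\pi\,\partial_yH$, and $\Gamma$ is not identified. Also, Theorem 2.1 gives the causal effect for each type, and hence for each respondent. It does not give the distribution of types among nonrespondents. □

### 2.3. Notation

Let $\tau(z)=z(1-z)$, and fix $I=[\eta,1-\eta]$ with $0<\eta\le1/4$. The $C^s$ norm bounds all derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, of exponent $s-\lceil s\rceil+1$, of the highest ones. Positive constants $c,C$ may change between occurrences. They depend only on $\eta$ and the constants $s,L$ below, and in Theorem 3.2 also on the fixed label and bandwidth exponent. We write $a\asymp b$ for $ca\le b\le Ca$.

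## 3. Estimation in the Nonseparable Model

### 3.1. The Estimator and its Rate of Convergence

We observe $n$ independent copies of $(\Delta,Y,Z,X)$. Fix $s>1$ and $L>1$.

**Assumption 4.** *(i) The quantities $\mathbb P(X=k)$, $f_k$, $\omega_k$, $\nu_k$ and $\pi$ lie in $[1/L,L]$, and $F_k-F_{k-1}\ge\tau/L$. (ii) The functions $f_k,\omega_k,\nu_k,\ell$ have $C^{s+1}$ norm at most $L$, and $H$ has $C^s$ norm at most $L$. (iii) $\partial_yH\ge1/L$ and $\partial_u\partial_v\ell\ge1/L$.*

Part (iii) implies Assumption 3. No smoothness is required of $\pi$. Let $\mathcal P$ be the class of structures that satisfy Assumptions 1, 2 and 4.

*First step.* Split the sample into halves. From the first half compute the empirical distribution functions $\widehat F_k$. On the respondents of the second half, regress $\mathbb 1\{X=k\}$ on $(Y,Z)$ by local polynomials of degree $\lceil s\rceil+1$. At the point $(y,z)$, use the product of two triangular kernels with bandwidth

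$$h(z)=h\,\tau_h(z)^{-2/(2s+d)},\qquad \tau_h(z)=\max\big\{\tau(z),\,h^{(2s+d)/(2s+d+2)}\big\}. \tag{3.1}$$

In this section $d=2$. Let $\widehat q_k$ be the larger of the fitted value and $1/n$, and obtain $\widehat D_k$ from (2.1).

*Second step.* Put $\delta_n=n^{-1/2}\log n$, $J=\lceil\log^2n\rceil$ and $\mathcal V_n=[\delta_n,1-\delta_n]$. For $v\in\mathcal V_n$ define

$$z_v=\inf\{z:\widehat F_1(z)\ge v\},\quad v_-=\widehat F_0(z_v),\quad v_+=\widehat F_2(z_v),\quad \widehat p_v=\frac{v-v_-}{v_+-v_-}.$$

For a function $A$, let $\widehat y(A,z)$ be the smallest minimizer over $y\in[0,1]$ of $|r(A,y,z)|$, where

$$r(A,y,z)=A(\widehat F_2(z))-A(\widehat F_0(z))-\widehat D_1(y,z)-\widehat D_2(y,z).$$

Given a label $t$, start from $A_0(v)=tv$. Keep $A_j(v)=tv$ outside $\mathcal V_n$, and on $\mathcal V_n$ set

$$A_{j+1}(v)=A_j(v_-)+\widehat D_1(y,z_v)+\widehat p_v\,r(A_j,y,z_v),\qquad y=\widehat y(A_j,z_v). \tag{3.2}$$

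The estimated curve is $\widehat\psi_t(z)=\widehat y(A_{2J},z)$. Only values of $A_j$ on the ranges of $\widehat F_0$ and $\widehat F_2$ are needed. One curve therefore requires $O(n\log^2n)$ scalar searches.

Finally, let $\widehat t(y,z)$ be the smallest multiple $t$ of $1/n$ in $[0,\log n]$ with $\widehat\psi_t(z)\ge y$, and put

$$\widehat\Gamma(z'\mid y,z)=\widehat\psi_{\widehat t(y,z)}(z').$$

An estimate is set to zero whenever one of its ingredients is undefined.

**Theorem 3.1.** *Let $h=(\log n/n)^{1/(2s+2)}$. Then*

$$\sup_{\mathcal P}\ \mathbb P\Big(\sup_{I^3}|\widehat\Gamma-\Gamma|>C\Big(\frac{\log n}{n}\Big)^{s/(2s+2)}\Big)\le\frac Cn .$$

*If $L$ is sufficiently large, then*

$$\liminf_{n\to\infty}\ \inf_{\widetilde\Gamma}\ \sup_{\mathcal P}\ \mathbb P\Big(\sup_{I^3}|\widetilde\Gamma-\Gamma|\ge c\Big(\frac{\log n}{n}\Big)^{s/(2s+2)}\Big)\ge\frac12,$$

*where the infimum is over all estimators.*

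This is the rate of a bivariate regression, so solving (2.4) loses nothing, not even a logarithm. The recursion accumulates errors along paths that approach the boundary geometrically fast. The bandwidth (3.1) makes the first-step error shrink toward the boundary, and the accumulated errors are then summable.

### 3.2. Uniform Inference for a Structural Curve

Write the local polynomial fit as $\sum_iw_i(y,z)\mathbb 1\{X_i=k\}$. Draw independent standard normal variables $G_i$, independent of the data, and set

$$N_k^*(y,z)=\sum_iw_i(y,z)\,G_i\,\big(\mathbb 1\{X_i=k\}-\widehat q_k(Y_i,Z_i)\big).$$

This is a wild bootstrap, as in Mammen [1993]. Compute $\widehat\psi^*_t$ as before, with $\max\{\widehat q_k+N_k^*,1/n\}$ in place of $\widehat q_k$. Let $\widehat c_\alpha$ be the $(1-\alpha)$-quantile of $\sup_I|\widehat\psi_t^*-\widehat\psi_t|$ given the data.

**Theorem 3.2.** *Fix a structure in $\mathcal P$, a label $t\in(0,\Theta(1))$ and $\alpha\in(0,1)$. Let $h=n^{-\lambda}$ with $1/(2s+2)<\lambda<1/4$. Then*

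$$\mathbb P\big(|\widehat\psi_t(z)-\psi_t(z)|\le\widehat c_\alpha\ \text{ for all }z\in I\big)\to1-\alpha,$$

*and $\widehat c_\alpha=O_p\big(\sqrt{\log n/(nh^2)}\big)$.*

The lower bound on $\lambda$ is an undersmoothing condition. The upper bound permits linearization of (3.2).

## 4. Selection with an Additive Error

### 4.1. Model and Identification

We now consider the outcome equation of Breunig et al. [2018, Section 4],

$$Y^*=\psi(Z)+U,$$

with real-valued $U$. We normalize $\psi(1/2)=0$ and leave the location of $U$ free. The effect $\psi(z')-\psi(z)$ is now the same for everyone, including nonrespondents.

**Assumption 5.** *The pair $(U,V)$ has a density $f$ and is independent of $X$. Assumption 1(iii) and equation (1.2) hold, and $|\psi|\le1/5$. With $H(y,z)=y-\psi(z)$, Assumption 4(i)–(ii) holds for $y\in[0,2]$ and $u\in[-1,3]$. In addition, one of the following holds, and it is known which.*

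*(a) $\omega\equiv1$, and $\partial_u\partial_v\ell\ge1/L$ for $u\in[-1,3]$.*

*(b) $\partial_u\partial_v\ell(u+\tfrac12,v)-\partial_u\partial_v\ell(u,v)\ge1/L$ for $u\in[-1,2]$.*

The numerical constants fix units. They ask for a window of outcomes that is wide relative to the range of $\psi$. Outside this window the response probability may vanish, so deterministic truncation is allowed. Let $\mathcal P_a$ and $\mathcal P_b$ denote the two classes.

Put $\phi\equiv1$ in case (a) and $\phi(x)=\operatorname{sign}(x-1/2)$ in case (b). Let

$$o_k(z)=\log\frac{\mathbb P(X=k\mid Z=z)}{\mathbb P(X=k-1\mid Z=z)}.$$

In this section we redefine

$$D_k(y,z)=\int_0^1\phi(x)\big[O_k(y+x,z)-O_k(y+x,0)-o_k(z)+o_k(0)\big]dx, \tag{4.1}$$

$$m(u,v)=\int_0^1\phi(x)\big[\ell(u+x,v)-\ell(u+x,0)\big]dx,\qquad\Theta(u)=m(u,1).$$

By (2.2), identity (2.3) again holds on $[0,1]^2$. In case (b), $\omega$ drops out because $\int\phi=0$. In both cases $\partial_u\partial_vm\ge1/(2L)$ for $u\in[-1/5,6/5]$. The curves $u+\psi(\cdot)$ with $u\in[1/5,4/5]$ stay in $[0,1]$ and solve (2.4). Identification of $\psi$ follows from Theorem 4.1, since $\eta$ is arbitrary.

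**Remark 4.1.** The restriction on $\omega$ in case (a) cannot simply be dropped. If $U\mid V=v$ is $\mathcal N(v,1)$ and $\rho=1$, then $\psi$ enters the respondents' density only through the factor $e^{y\psi(z)-\psi(z)^2/2}\,e^{-\psi(z)F_k(z)}$. When the response probability is small and vanishes outside the window, this factor can be absorbed into $\pi$ and $\omega$. □

### 4.2. The Estimator and its Rate of Convergence

Use (3.1) with $d=1$, and compute $\widehat q_k$ from the respondents with $Y\in[0,2]$. Estimate $\mathbb P(X=k\mid Z=z)$ from the whole second half by univariate local polynomials with the same degree, bandwidth and truncation. Substitute these estimates into (4.1). This is marginal integration in the sense of Linton and Nielsen [1995].

To select a label, let $v_0=\delta_n$ and $v_{i+1}=(v_i)_+$. Stop at the first index $M$ with $v_M\notin\mathcal V_n$, or at $M=J$ if that comes earlier. Put

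$$\widehat t=\sum_{i<M}\widehat D_2(1/2,z_{v_i}),\qquad \widehat\psi(z)=\widehat\psi_{\widehat t}(z)-\widehat\psi_{\widehat t}(1/2),$$

where $\widehat\psi_t$ is computed by (3.2).

**Theorem 4.1.** *Let $\mathcal P'$ be $\mathcal P_a$ or $\mathcal P_b$, and let $h=(\log n/n)^{1/(2s+1)}$. Then*

$$\sup_{\mathcal P'}\ \mathbb P\Big(\sup_I|\widehat\psi-\psi|>C\Big(\frac{\log n}n\Big)^{s/(2s+1)}\Big)\le\frac Cn .$$

*If $L$ is sufficiently large, then*

$$\liminf_{n\to\infty}\ \inf_{\widetilde\psi}\ \sup_{\mathcal P'}\ \mathbb P\Big(\sup_I|\widetilde\psi-\psi|\ge c\Big(\frac{\log n}n\Big)^{s/(2s+1)}\Big)\ge\frac12 .$$

The rate contains no measure of ill-posedness and no approximation error for $\pi$. The constant depends on the lower bounds for instrument strength and confounding, and the bandwidth uses knowledge of $s$.

## A. Appendix

### A.1. Proof of Section 2

**Proof of Theorem 2.1.** Sufficiency follows from (2.3). For necessity put

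$$d_k(u,z)=m(u,F_k(z))-m(u,F_{k-1}(z)).$$

For $z\in(0,1)$, this vanishes at $u=0$ and is strictly increasing in $u$ by Assumption 3.

Define $(z_j)_{j\in\mathbb Z}$ by $z_0=1/2$ and $F_0(z_{j+1})=F_1(z_j)$. The sequence increases. Its two limits satisfy $F_0=F_1$, so they are $0$ and $1$. Telescoping gives $\Theta(u)=\sum_jd_1(u,z_j)$. Hence the continuous function $\Theta$ is strictly increasing.

Let $(y,A)$ solve (2.4), and put $u(z)=H(y(z),z)$. Telescoping again,

$$A(1)=\sum_jd_1(u(z_j),z_j)\in[0,\Theta(1)].$$

Let $u=\Theta^{-1}(A(1))$ and $B=A-m(u,\cdot)$. Then $B(0)=B(1)=0$, and

$$B(F_k(z))-B(F_{k-1}(z))=d_k(u(z),z)-d_k(u,z),\qquad k=1,2.$$

Both increments have the sign of $u(z)-u$.

Suppose that $\max B>0$, and let $v$ be the largest maximizer. Then $v=F_1(z)$ for some $z\in(0,1)$, and $B(F_2(z))<B(v)$. Thus $u(z)<u$, which forces $B(v)<B(F_0(z))$. This contradicts maximality. The same argument excludes $\min B<0$. So $B=0$, and $u(z)=u$ for all $z$.

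The observed distribution therefore determines the set of structural curves and their labels $A(1)$. Exactly one curve passes through each point $(y,z)$, and this determines $\Gamma$. □

### A.2. Lemmas for Sections 3 and 4

From now on $n$ is large, and $(d,h)$ is as in Theorem 3.1, 3.2 or 4.1. Put

$$\kappa=\frac d{2s+d},\quad\gamma=\min(s-1,1),\quad\varepsilon_n=h^s+\sqrt{\frac{\log n}{nh^d}},\quad\zeta_n=C\sqrt{\frac{\log n}n}.$$

Call a quantity *negligible* if it is uniformly $O(\varepsilon_nn^{-c})$ for some $c>0$. Both $\delta_n$ and $\zeta_n$ are negligible, and multiplication by $J$ preserves negligibility.

**Lemma A.1.** *With probability at least $1-C/n$, each $\widehat D_k$ is continuous in $y$ and, for all $(y,z)\in[0,1]^2$,*

$$|\widehat F_k(z)-F_k(z)|\le\zeta_n,\qquad|\widehat D_k-D_k|(y,z)\le C\varepsilon_n\big(\tau(z)^\kappa+n^{-c}\big). \tag{A.1}$$

*Proof.* The first bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality, since each instrument value occurs at least $cn$ times outside an event of exponentially small probability.

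*Weights.* Rescale each window by $h(z)$ and divide its Gram matrix by $nh(z)^2$. The density of the respondents' $(Y,Z)$ lies in $[c,C]$ on the rectangle in use, and each window has a full quadrant inside that rectangle. So the expected Gram matrices have eigenvalues in $[c,C]$. The entries are $n^C$-Lipschitz in $(y,z)$, and $nh^2\ge n^c$.

Apply Bernstein's inequality on a grid of polynomial size. With probability at least $1-C/n$, all empirical Gram matrices have eigenvalues in $[c,C]$, and each square of half-width $2h(z)$ about $(y,z)$ contains at most $Cnh(z)^2$ of the respondents used. The weights then reproduce polynomials of degree $\lceil s\rceil+1$, vanish outside the window, are $n^C$-Lipschitz in $(y,z)$, and satisfy

$$|w_i(y,z)|\le\frac C{nh(z)^2},\qquad\sum_i|w_i(y,z)|\le C. \tag{A.2}$$

*Bias.* We have $\ell(H,F_k)-\ell(H,F_0)=\tau g_k$, where

$$g_k=\frac{F_k-F_0}\tau\int_0^1\partial_v\ell\big(H,F_0+\theta(F_k-F_0)\big)d\theta .$$

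The function $g_k$ is bounded in $C^s$, because $F_k-F_0$ is bounded in $C^{s+2}$ and vanishes at $0$ and $1$. By (2.2), $q_k=q_k^0+\tau q_k^1$. Here $q_k^0$ is obtained by setting all $g_l$ to zero and is bounded in $C^{s+1}$, while $q_k^1$ is bounded in $C^s$.

Replace $q_k^0$ and $q_k^1$ by their Taylor polynomials. The result is a polynomial of degree at most $\lceil s\rceil+1$. Since $h(z)\le\tau_h(z)$, the bias is at most

$$C\big(\tau(z)+h(z)\big)h(z)^s\le Ch^s\tau_h(z)^\kappa .$$

*Noise.* Let $\mathcal D$ consist of the first half of the sample and the values $(\Delta_i,Y_i,Z_i)$ in the second half. For respondents put $\xi_{ik}=\mathbb 1\{X_i=k\}-q_k(Y_i,Z_i)$, and let $N_k=\sum_iw_i\xi_{ik}$. Given $\mathcal D$, the vectors $\xi_i$ are independent, centered and bounded. Hoeffding's inequality on a polynomial grid gives, with probability at least $1-C/n$,

$$|N_k(y,z)|\le C\sqrt{\log n/(nh(z)^2)}\quad\text{for all }(y,z). \tag{A.3}$$

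For $d=2$ this is at most $C\varepsilon_n\tau_h(z)^\kappa$. Now $q_k\ge c$, $\tau_h(0)\le\tau_h(z)$ and $\tau_h^\kappa\le\tau^\kappa+n^{-c}$. This proves (A.1) for $d=2$.

For $d=1$, expand

$$\log\widehat q_k-\log q_k=N_k/q_k+O(h^s\tau_h^\kappa)+O\big(\log n/(nh^2)\big).$$

The last term is $O(h^{2s-1})$, which is negligible because $s>1$. The integrated linear term is

$$\int_0^1\phi(x)(N_k/q_k)(y+x,z)\,dx=\sum_i\widetilde w_i\xi_{ik},$$

where (A.2) gives $|\widetilde w_i|\le C/(nh(z))$ and $\sum_i|\widetilde w_i|\le C$. Hoeffding's inequality bounds this sum uniformly by $C\sqrt{\log n/(nh(z))}\le C\varepsilon_n\tau_h(z)^\kappa$. The univariate version of the argument gives the same bound for $\widehat o_k-o_k$. □

The next two lemmas are deterministic and assume (A.1). In both models $m$ is Lipschitz, and the functions $\Lambda=\partial_u\partial_vm$ and $\partial_yH$ are $\gamma$-Hölder with values in $[c,C]$.

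Fix $u$, with $u\in[0,1]$ in Section 3 and $u\in[1/5,4/5]$ in Section 4. Let $y^\circ(z)\in[0,1]$ solve $H(y^\circ(z),z)=u$. By (2.3),

$$D_k(y,z)-D_k(y^\circ(z),z)=\big(H(y,z)-u\big)\mu_k(y,z), \tag{A.4}$$

where

$$\mu_k(y,z)=\int_{F_{k-1}(z)}^{F_k(z)}\int_0^1\Lambda\big(u+\theta(H(y,z)-u),v\big)\,d\theta\,dv\asymp\tau(z).$$

Put $p(y,z)=\mu_1/(\mu_1+\mu_2)$ and $D=D_1+D_2$.

For $v\in\mathcal V_n$, the triple $(v_-,v,v_+)$ is within $\zeta_n=o(\delta_n)$ of $(F_0,F_1,F_2)(z_v)$. Therefore

$$v-v_-\asymp v_+-v\asymp\tau(v_\pm)\asymp\tau(z_v)\asymp\tau(v).$$

By Hölder continuity of $\Lambda$, there are constants such that every $p$ between $\widehat p_v$ and $p(y,z_v)$ satisfies

$$c\le p\le1-c,\qquad|p-\widehat p_v|\le C\big(\tau(v)^\gamma+\zeta_n/\delta_n\big). \tag{A.5}$$

Fix these constants, and call $p$ *admissible at $v$* if it satisfies (A.5).

**Lemma A.2.** *Let functions $B_j$ on $[0,1]$ satisfy $|B_0|\le a_0\tau^\kappa+b$, and $|B_j|\le b$ outside $\mathcal V_n$. Suppose that on $\mathcal V_n$*

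$$|B_{j+1}(v)|\le(1-p)|B_j(v_-)|+p|B_j(v_+)|+a\tau(v)^\kappa+b,$$

*where $p$ is admissible and may depend on $(j,v)$. Then*

$$|B_j|\le C(a_0e^{-cj}+a)\tau^\kappa+(j+1)b .$$

*Proof.* It suffices to construct $W\asymp\tau^\kappa$ such that

$$(1-p)W(v_-)+pW(v_+)\le(1-c)W(v) \tag{A.6}$$

for all $v\in\mathcal V_n$ and admissible $p$. Induction then gives $|B_j|\le\alpha_jW+(j+1)b$, with $\alpha_0=Ca_0$ and $\alpha_{j+1}=(1-c)\alpha_j+Ca$.

For $K>0$ set

$$W_0(v)=\int_0^vx^{\kappa-1}e^{-Kx}dx,\qquad W(v)=W_0(\min\{v,1-v\}).$$

By symmetry, let $v\le1/2$. Since $W\le W_0$ with equality at $v$, it is enough to verify (A.6) for $W_0$.

The derivative $W_0'$ is decreasing and convex. With $\bar v=(v+v_-)/2\le(1-c)v$, this gives

$$W_0(v_+)-W_0(v)\le(v_+-v)W_0'(v),\qquad W_0(v)-W_0(v_-)\ge(v-v_-)W_0'(\bar v).$$

Hence

$$Q:=\frac{p\,[W_0(v_+)-W_0(v)]}{(1-p)[W_0(v)-W_0(v_-)]}\le\frac{p(1-\widehat p_v)}{(1-p)\widehat p_v}\,(1-c)^{1-\kappa}e^{-cKv},$$

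with $c$ independent of $K$. By (A.5), the first factor on the right is at most $1+Cv^\gamma+o(1)$. So there are $v^\circ>0$ and $Q^\circ<1$, independent of $K$, such that $Q\le Q^\circ$ for $v\le v^\circ$. Now fix $K$ so large that $Q\le Q^\circ$ also for $v>v^\circ$. Then

$$W_0(v)-(1-p)W_0(v_-)-pW_0(v_+)=(1-Q)(1-p)[W_0(v)-W_0(v_-)]\ge cv^\kappa,$$

which proves (A.6). □

**Lemma A.3.** *Run (3.2) with $t=\Theta(u)$ on any inputs that are continuous in $y$ and satisfy (A.1). Put $B_j=A_j-m(u,\cdot)$. Then, for $J\le j\le2J$ and uniformly in $u$,*

$$|B_j|\le C\varepsilon_n(\tau^\kappa+n^{-c}),\qquad\tau(z)\,|\widehat y(A_j,z)-y^\circ(z)|\le C\varepsilon_n .$$

*Proof.* Fix $j$ and $z$, and let $y=\widehat y(A_j,z)$ and $r=r(A_j,y,z)$. Write

$$\beta=B_j(\widehat F_2(z))-B_j(\widehat F_0(z)),\quad x=D(y,z)-D(y^\circ(z),z),\quad e_k=(\widehat D_k-D_k)(y,z).$$

The pair $(y^\circ,m(u,\cdot))$ solves (2.4), and $m$ is Lipschitz. Therefore

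$$\beta=x+r+e_1+e_2+O(\zeta_n). \tag{A.7}$$

If $z=z_v$, then (3.2) and (A.4) also give

$$B_{j+1}(v)=B_j(v_-)+p(y,z)\,x+\widehat p_v\,r+e_1+O(\zeta_n). \tag{A.8}$$

Let $\bar e=\varepsilon_n(\tau(z)^\kappa+n^{-c})$. As $y$ ranges over $[0,1]$, the value $x$ ranges over a compact interval containing zero, and (A.7) holds throughout. Our choice of $y$ thus minimizes $|\beta-x|$ over this interval up to $O(\bar e)$. Hence $x$ is within $O(\bar e)$ of the projection of $\beta$ onto the interval. That projection is $\theta\beta$ for some $\theta\in[0,1]$. So

$$x=\theta\beta+O(\bar e),\qquad r=(1-\theta)\beta+O(\bar e).$$

Substituting into (A.8),

$$B_{j+1}(v)=(1-p')B_j(v_-)+p'B_j(v_+)+O(\bar e),$$

where $p'=\theta p(y,z_v)+(1-\theta)\widehat p_v$ is admissible.

The function $B_0$ is Lipschitz and vanishes at $0$ and $1$. Thus $|B_0|\le C\tau$, and $|B_j|\le C\delta_n$ outside $\mathcal V_n$. Lemma A.2 gives the first claim. For the second, (A.4) yields $c\tau(z)|y-y^\circ(z)|\le|x|\le|\beta|+C\bar e\le C\varepsilon_n$. □

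### A.3. Proofs of Section 3

**Proof of Theorem 3.1.** *Upper bound.* By Lemmas A.1 and A.3, with probability at least $1-C/n$,

$$|\widehat\psi_t(z)-\psi_t(z)|\le C\varepsilon_n\quad\text{for all }t\in[0,\Theta(1)],\ z\in I.$$

Also $\partial_t\psi_t(z)\asymp1$ and $\Theta(1)\le C$. For $y,z\in I$, let $t_0$ solve $\psi_{t_0}(z)=y$. Then $t_0\le\Theta(1)-c$.

For a large constant $C'$, no label below $t_0-C'\varepsilon_n$ satisfies $\widehat\psi_t(z)\ge y$, whereas the first grid label above $t_0+C'\varepsilon_n$ does. Thus $|\widehat t(y,z)-t_0|\le C\varepsilon_n$. It follows that $|\widehat\psi_{\widehat t(y,z)}(z')-\psi_{t_0}(z')|\le C\varepsilon_n$ for $z'\in I$, and $\varepsilon_n=2h^s$.

*Lower bound.* Let $X$ be uniform, $\omega=\nu=\rho=1$, and

$$F_k(z)=z+\tfrac{k-1}2\tau(z),\qquad f(u,v)=e^{uv}\Big/\int_0^1e^{xv}dx .$$

Take a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. Choose $S\asymp1/h$ points $z_1,\dots,z_S\in[1/4,1/3]$ at mutual distance at least $2h$. Put $H_0(y,z)=y$ and, for $j\ge1$,

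$$H_j(y,z)=y+ah^s\chi\Big(\frac{y-1/2}h\Big)\chi\Big(\frac{z-z_j}h\Big).$$

Let $\pi_j=1/(2\partial_yH_j)$. For small $a>0$ and large $L$, these structures belong to $\mathcal P$. They are separated, because

$$\Gamma_j(1/2\mid1/2,z_i)=1/2+ah^s\mathbb 1\{i=j\}.$$

The density of $(Y,Z,X=k,\Delta=1)$ is $f_k(z)f(H_j(y,z),F_k(z))/6$. It differs from the density for $j=0$ by $O(ah^s)$ on a set of area $O(h^2)$. The density of $(Z,X=k,\Delta=0)$ differs by $O(ah^{s+1})$ on a set of length $O(h)$. Both baseline densities are bounded below.

Bounding Kullback–Leibler divergence by chi-square divergence, the divergence of the $j$th sample law from the baseline is at most $Ca^2nh^{2s+2}=Ca^2\log n$. For small $a$ this is at most $\frac14\log S$. By Fano's inequality, every rule for choosing $j\in\{1,\dots,S\}$ has maximal error probability at least $3/4-\log2/\log S$. An estimator with error below $ah^s/2$ would determine $j$. □

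The next proof uses the following consequence of Chernozhukov, Chetverikov and Kato [2017, Proposition 2.1, Theorem 4.1, Remark 4.1 and Lemma A.1]. Consider a sum of at most $n$ independent centered vectors of dimension at most $n^C$. Suppose that each coordinate of the sum has variance one, and that each coordinate of each summand is bounded by $n^{-c}$. Let $\mathbb G$ be centered Gaussian with the same covariance. Then, uniformly over rectangles:

- the probabilities under the sum and under $\mathbb G$ differ by $o(1)$;
- the same holds if the sum is replaced by a centered Gaussian vector whose covariances are within $n^{-c}$ of those of $\mathbb G$;
- moving the faces of the rectangle by at most $n^{-c}$ changes its probability under $\mathbb G$ by $o(1)$.

**Proof of Theorem 3.2.** Let $u=\Theta^{-1}(t)$, so that $y^\circ=\psi_t$ is bounded away from $0$ and $1$. The bandwidth conditions make $h^s$ negligible and give $\varepsilon_n/h\le n^{-2c_0}$ for some $c_0>0$. All bounds below hold with probability tending to one.

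*Step 1: linearization.* For a triple of functions $N=(N_0,N_1,N_2)$, let $E_k[N]$ be the double difference (2.1) of $N_k/q_k-N_{k-1}/q_{k-1}$. By the proof of Lemma A.1, $\widehat D_k-D_k-E_k[N]$ is negligible.

The kernel is Lipschitz and the Gram matrices are well conditioned. So $w_i(y,z)-w_i(y',z)$ is bounded by $C|y-y'|/(nh(z)^3)$ and vanishes for all but $O(nh(z)^2)$ indices. Hoeffding's inequality on a polynomial grid gives

$$|N_k(y,z)-N_k(y',z)|\le C\varepsilon_n|y-y'|/h+1/n. \tag{A.9}$$

Gaussian tail bounds give (A.3) and (A.9) for $N^*$ as well. The bootstrap inputs therefore satisfy (A.1), and $\widehat D_k^*-D_k-E_k[N+N^*]$ is negligible.

Put $e_k^\circ(z)=E_k[N](y^\circ(z),z)$ and $p^\circ(z)=p(y^\circ(z),z)$. Define $B_J^\circ=0$, let $B_j^\circ=0$ outside $\mathcal V_n$, and on $\mathcal V_n$ set

$$B_{j+1}^\circ(v)=(1-p^\circ)B_j^\circ(v_-)+p^\circ B_j^\circ(v_+)+(1-p^\circ)e_1^\circ-p^\circ e_2^\circ, \tag{A.10}$$

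with $p^\circ$ and $e_k^\circ$ evaluated at $z_v$. Define the linear map

$$\mathcal L[N](z)=\frac{B_{2J}^\circ(\widehat F_2(z))-B_{2J}^\circ(\widehat F_0(z))-e_1^\circ(z)-e_2^\circ(z)}{\partial_yD(y^\circ(z),z)}.$$

Let $J\le j\le2J$, and use the notation of Lemma A.3. Suppose first that $\tau(z)\ge n^{-c_0}$. The range of $x$ then contains $[-c\tau(z),c\tau(z)]$, while $\beta$ and $e_k$ are $O(\varepsilon_n)$. So $r(A_j,\cdot,z)$ changes sign, and $r=0$. Moreover $|y-y^\circ(z)|\le C\varepsilon_nn^{c_0}$. By (A.9), $e_k-e_k^\circ$ is negligible, and by Hölder continuity $|p(y,z)-p^\circ(z)|\le Cn^{-c}$.

Equations (A.7) and (A.8) now show that $B_j$ satisfies (A.10) up to a negligible term whenever $\tau(z_v)\ge n^{-c_0}$. If $\tau(z_v)<n^{-c_0}$, the same is true because every term is negligible, by Lemma A.3 and (A.3).

Apply Lemma A.2 to $B_j-B_j^\circ$, starting at $j=J$, with $a_0=C\varepsilon_n$, $a=0$ and negligible $b$. It shows that $B_{2J}-B_{2J}^\circ$ is negligible. Finally, use (A.7) with $r=0$ and expand $x$ to first order in $y-y^\circ(z)$. The same argument applies with $N+N^*$. Up to negligible terms, uniformly on $I$,

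$$\widehat\psi_t-\psi_t=\mathcal L[N],\qquad\widehat\psi_t^*-\widehat\psi_t=\mathcal L[N^*]. \tag{A.11}$$

*Step 2: variance.* The value $\mathcal L[N](z)$ is a finite linear combination of values of the $N_k$. Its coefficients are $\mathcal D$-measurable and have absolute sum at most $CJ$. By (A.2),

$$\mathcal L[N](z)=\sum_i\mathbf c_i(z)'\xi_i,\qquad|\mathbf c_i(z)|\le\frac{CJ}{nh^2},\qquad\sum_i|\mathbf c_i(z)|\le CJ. \tag{A.12}$$

Let $\sigma^2(z)$ be its variance given $\mathcal D$. We claim that $\sigma^2(z)\ge c/(nh^2)$ on $I$.

Let $\mathcal Q$ index the respondents in the window at $(y^\circ(z),z)$. Put $m_k=\partial_um(u,F_k(z))$ and $R=\sum_{i\in\mathcal Q}\sum_km_k\xi_{ik}$. Then $\operatorname{Var}(R\mid\mathcal D)\le Cnh^2$, and $\operatorname{Cov}(\mathcal L[N](z),R\mid\mathcal D)=\mathcal L[\widetilde N](z)$, where

$$\widetilde N_k=\sum_{i\in\mathcal Q}w_i\,q_k(Y_i,Z_i)\Big(m_k-\sum_lm_lq_l(Y_i,Z_i)\Big).$$

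These functions vanish outside an $O(h)$-neighborhood of $(y^\circ(z),z)$, and in particular on the edges used in (2.1). Inside that neighborhood, Lipschitz continuity of $q_k$ gives

$$E_k[\widetilde N]=(m_k-m_{k-1})\sum_{i\in\mathcal Q}w_i+O(h),\qquad p^\circ=\frac{m_1-m_0}{m_2-m_0}+O(h).$$

The leading terms cancel in the last two terms of (A.10). So for the input $\widetilde N$ we have $B_{2J}^\circ=O(Jh)$. At $(y^\circ(z),z)$ the weights over $\mathcal Q$ sum to one, and $\partial_yD=(m_2-m_0)\,\partial_yH$. Hence $\mathcal L[\widetilde N](z)=-1/\partial_yH+o(1)$. The Cauchy–Schwarz inequality proves the claim.

*Step 3: Gaussian approximation.* The functions $\widehat F_k$ are constant on each of $O(n)$ intervals. On each of these, $\mathcal L[N]$ and $\mathcal L[N^*]$ are $\gamma$-Hölder with constant at most $n^C$. Up to negligible terms, their suprema over $I$ are therefore maxima over a $\mathcal D$-measurable grid of polynomial size.

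By Step 2, the summands $\mathbf c_i(z)'\xi_i/\sigma(z)$ are bounded by $CJ/(\sqrt n\,h)\le n^{-c}$. Given the data, $\mathcal L[N^*]/\sigma$ is centered Gaussian with covariances

$$\frac{\sum_i(\mathbf c_i(z)'\widehat\xi_i)(\mathbf c_i(z')'\widehat\xi_i)}{\sigma(z)\sigma(z')},$$

where $\widehat\xi_i$ is the estimated residual. By (A.12), replacing $\widehat\xi_i$ with $\xi_i$ changes this expression by $O(J^2\varepsilon_n)$. By Hoeffding's inequality, the result is uniformly within $O(J^2\varepsilon_n)$ of its mean given $\mathcal D$. Also, a negligible term divided by $\sigma(z)$ is $O(n^{-c})$.

The three stated approximations thus apply conditionally on $\mathcal D$. By (A.11), the law of $\sup_I|\widehat\psi_t-\psi_t|$ given $\mathcal D$ and the bootstrap law are both within $o_p(1)$, in Kolmogorov distance, of the law of $\max_z\sigma(z)|\mathbb G_z|$. That law is continuous and $\mathcal D$-measurable.

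For every small $a>0$, with probability tending to one, $\widehat c_\alpha$ lies between its $(1-\alpha-a)$- and $(1-\alpha+a)$-quantiles. This proves the coverage statement. The bound on $\widehat c_\alpha$ follows from Lemma A.3, applied to the original and the bootstrap inputs. □

### A.4. Proof of Section 4

**Proof of Theorem 4.1.** *Upper bound.* Work on the event (A.1). Since $v_{i+1}-v_i\ge c\tau(v_i)$, the sequence passes $1-\delta_n$ after $M\le C\log n$ steps.

Since $H(1/2,z)\in[3/10,7/10]$, the value $D_2(1/2,z)$ lies between the values of $m(u,F_2(z))-m(u,F_1(z))$ at $u=3/10$ and $u=7/10$. For fixed $u$, the sum of these differences over $z=z_{v_i}$, $i<M$, telescopes to $\Theta(u)+O(M\zeta_n+\delta_n)$. Therefore

$$\Theta(3/10)-C\varepsilon_n\log n\le\widehat t\le\Theta(7/10)+C\varepsilon_n\log n .$$

As $\Theta'\ge c$, we have $\widehat t=\Theta(u)$ for some $u\in[1/5,4/5]$. Lemma A.3 holds simultaneously for all such $u$, so

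$$\sup_I|\widehat\psi_{\widehat t}-u-\psi|\le C\varepsilon_n=2Ch^s .$$

Subtracting the value at $1/2$ proves the upper bound.

*Lower bound.* Take $X$, $F_k$, $\chi$ and $z_1,\dots,z_S$ as in the proof of Theorem 3.1, with the present $h$. Let $\pi=1/2$ and $\omega=\nu=\rho=1$. Given $V=v$, let $U$ be normal with mean $2v/(2-v)$ and variance $1/(2-v)$. Then $\partial_u\partial_v\ell=u+2$, so both (a) and (b) hold for large $L$.

Consider $\psi^{(0)}=0$ and $\psi^{(j)}(z)=ah^s\chi((z-z_j)/h)$. These functions vanish at $1/2$ and are $ah^s$-separated on $I$. The divergence of the $j$th sample law from the baseline is at most $Ca^2nh^{2s+1}=Ca^2\log n$. For small $a$, Fano's inequality completes the proof as before. □
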